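# Optimizers Need Not Share a Width Exponent: Small-Step Adam on a Power-Law Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Volkova et al. (2026) compare optimizers through a scaling law with shared exponents. They support it with a spectrally truncated quadratic, in which width $d$ costs an approximation error of order $d^{-(\alpha+\beta-1)}$. We show that this width law does not extend to Adam. For all $\alpha>1$ and $\beta>0$, we give a regression problem whose population loss is exactly their quadratic. It has Gaussian features, and its labels contain an arbitrarily small cubic term and sufficiently large noise. We consider one-pass training with fixed batch size and momentum parameters, no weight decay, $\varepsilon=0$, and step sizes tending to zero. Here SGD and single-output Muon attain the approximation error. Adam in a random orthonormal basis, with unlimited data and the best stopping time, attains
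$$d^{-(\alpha+\beta-1)/(2\alpha+\beta)}$$
and no better, up to logarithmic factors. If it trains on, its loss rises to order $d^\alpha$, again up to logarithms. We determine the entire limiting learning curve, with matching upper and lower bounds.

## 1 Introduction

Scaling laws predict the loss of a large training run from the model size $N$ and the number of tokens $D$ (Hoffmann et al., 2022). To bring the optimizer into this prediction, Volkova et al. (2026) propose the form
$$L=\frac{A}{(\rho_NN)^{a}}+\frac{A'}{(\rho_DD)^{b}}+E,\tag{1}$$
in which only $\rho_N$ and $\rho_D$ depend on the optimizer. Their language model experiments give $\rho_N\approx1$.

Their theory treats gradient descent on a quadratic restricted to its top $d$ eigendirections. There the first term of (1) is the approximation error of the restricted model. This makes the width exponent look like the safest quantity to share. An optimizer may change how quickly the model is fitted, but it cannot change what the model can represent.

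**Contribution.** We show that the width exponent can depend on the optimizer even in this model, and even with unlimited data. Our results concern the small-step limit, sufficiently noisy labels, and the optimizers as specified in Section 3.

- **A different exponent.** In a random basis, the best width exponent of Adam is that of SGD and Muon divided by $2\alpha+\beta>2$. No constant $\rho_N$ accounts for the difference.
- **The full learning curve.** Adam first follows the power law of gradient descent. Its population loss then increases, although every sample is fresh, and ends at a level that grows with the width.
- **The loss function does not determine the exponent.** Two problems with identical features and identical population loss give Adam different width exponents.

## 2 Background and Related Work

**Scaling Laws for Linear Models.** Volkova et al. (2026) build on the analysis of power-law quadratics by Bach (2025). Paquette et al. (2024) and Lin et al. (2024) derive width and data laws for SGD on random features. Kim et al. (2026) study signSGD with linear labels. They find new exponents for the optimization terms and the same approximation term as for SGD. Ramani and Jain (2026) measure optimizer-dependent width exponents at a fixed training budget and explain them heuristically through convergence speed. Our separation is proved, and it persists without a limit on the budget.

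**The Bias of Adam.** Adam (Kingma and Ba, 2015) can fail to find a minimizer (Reddi et al., 2018). Dereich and Jentzen (2024) introduce the *Adam vector field*, which governs the small-step limit, and Dereich, Jentzen and Kassing (2025) prove a general ODE approximation. Dereich, Do, Jentzen and von Wurstemberger (2025) connect the bias to asymmetry of the data and bound it in terms of the batch size. The vector field and the existence of a bias are due to these works, which keep the dimension fixed. We determine how the bias spreads over the spectrum as the width grows, and how much of it early stopping can avoid.

**Techniques.** We compare the dynamics with an averaged flow, as in propagation of chaos (Sznitman, 1991). That flow is analogous to the infinite-width limit of Adam in Yang and Littwin (2023).

## 3 Problem Setup

**Data.** Fix $\alpha>1$ and $\beta>0$. Put $\lambda_i=i^{-\alpha}$ and $\omega=(\alpha+\beta-1)/\alpha$. Let $\xi,z_1,z_2,\dots$ be independent standard Gaussians, and let $(u_i)$ be an orthonormal basis of a Hilbert space. A sample is
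$$x=\sum_i\sqrt{\lambda_i}\,z_iu_i,\qquad Y=\sum_i\sqrt{\lambda_i}\,\theta_i^*z_i+\tau z_1z_2z_3+\sigma\xi,\qquad\theta_i^*=-i^{-\beta/2}.$$
The cubic term is uncorrelated with every $z_i$. Hence
$$L(\theta)=\tfrac12\mathbb E(\langle\theta,x\rangle-Y)^2=L^*+\tfrac12\sum_i\lambda_i(\theta_i-\theta_i^*)^2,\qquad L^*=\tfrac12(\tau^2+\sigma^2).$$
This is the power-decay quadratic of Volkova et al.

**Models.** As in their work, the width-$d$ model is $\operatorname{span}(u_1,\dots,u_d)$. Its approximation error is
$$\mathcal A_d=\tfrac12\sum_{i>d}i^{-\alpha-\beta}\asymp d^{-(\alpha+\beta-1)}.$$
Adam requires a choice of coordinates. We train $w\in\mathbb R^d$ from $w=0$, where $(\theta_1,\dots,\theta_d)=U^\top w$ and $U\in SO(d)$. A *random basis* means that $U$ is Haar distributed. Gradient descent does not depend on $U$.

Write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\delta_i=\sqrt{\lambda_i}(\theta_i-\theta_i^*)$ for $i\le d$. Then
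$$L-L^*=\mathcal A_d+\tfrac12\|\delta\|^2 .$$

**Optimizers.** Each step uses a fresh batch of fixed size $B\ge1$ and has the form $w_{k+1}=w_k-\eta_kD_k$. There is no weight decay.

- Adam has parameters $0\le\beta_1<\sqrt{\beta_2}<1$, the usual bias correction, and $\varepsilon=0$.
- Muon (Jordan et al., 2024) has momentum $\beta_0\in(0,1)$ and exact orthogonalization. The weight matrix is $1\times d$, so $D_k$ is the momentum divided by its Euclidean norm.

**Definition 3.1 (Width law).** For an optimizer $o$ and a given $U$, let
$$\mathcal W_o(d)=\lim_{\eta\downarrow0}\ \inf\big\{\mathbb EL(\theta_k)-L^*:\ k\ge0,\ \ \eta_0,\eta_1,\ldots\in[0,\eta]\big\}.$$
Here $\theta_k$ is the $k$-th iterate and the expectation is over the data. The schedule and the stopping step are deterministic but may depend on $U$. The limit exists by monotonicity.

This is the small-step version of letting $D\to\infty$ in (1). It allows any shape of warmup and decay, and any amount of data.

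## 4 The Width Law of Adam

Throughout, $\widetilde\Theta$ hides powers of $\log d$ and constants that depend on the fixed parameters. "With high probability" means with probability tending to one over $U$ as $d\to\infty$.

**Theorem 4.1 (Width exponents).** *Fix $\alpha,\beta,B,\beta_0,\beta_1,\beta_2$ as above. There is $\sigma_0$, independent of $d$, such that the following holds for all $\sigma\ge\sigma_0$ and $\tau\in(0,1]$.*

*(a) In a random basis, with high probability,*
$$\mathcal W_{\rm Adam}(d)=\widetilde\Theta\Big(d^{-\frac{\alpha+\beta-1}{2\alpha+\beta}}\Big).$$

*(b) On the same event there are $\eta,T_1>0$, which may depend on $d$ and $U$, such that Adam has $\mathbb EL(\theta_k)=\widetilde\Theta(d^\alpha)$ whenever all step sizes are at most $\eta$ and $\sum_{l<k}\eta_l\ge T_1$.*

*(c) For all large $d$, we have $\mathcal W_o(d)=\mathcal A_d$ for SGD and Muon in every basis, and for Adam in the eigenbasis $U=I$. If $\tau=0$ instead, the same holds for Adam in every basis.*

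Part (a) comes from a description of the whole run. Let $F(w)$ be the stationary mean of Adam's direction $D_k$ when the weights are frozen at $w$. With $T=\sum_l\eta_l$, the small-step limit is the flow $dw/dT=-F(w)$. Since Adam normalizes by the size of the residual, the natural clock is
$$dt=\sqrt d\;\iota\;dT,\qquad \iota=\iota(\delta)=(\sigma^2+2\mathcal A_d+\|\delta\|^2)^{-1/2}.\tag{2}$$

**Theorem 4.2 (Learning curve).** *Under the assumptions of Theorem 4.1, in a random basis and with high probability, the Adam flow satisfies, simultaneously for all $t\ge0$,*
$$L-L^*=\widetilde\Theta\Big((1+t)^{-\omega}+\frac{\min\{t,d^\alpha\}^{1+1/\alpha}}{d}\Big).\tag{3}$$

The proofs are in Appendix A.

**Discussion.** All the width laws in Theorem 4.1 tend to zero, so the optimizers agree on the irreducible loss $E=L^*$. Law (1) would then make their width laws proportional. Instead, Adam needs width $d^{2\alpha+\beta}$, up to logarithms, to match Muon at width $d$. For $\alpha=1.3$ and $\beta=0.2$, the two exponents are $0.5$ and about $0.18$.

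The minimum of (3) occurs at $t\approx d^{\alpha/(2\alpha+\beta)}$, long before gradient descent saturates at $t\approx d^\alpha$. Also, the parameters $(\tau,\sigma)$ and $(0,\sqrt{\tau^2+\sigma^2})$ give the same function $L$. By (a) and (c), no analysis that uses only $L$ and the basis can determine Adam's width exponent.

**Where the Exponent Comes From.** The following picture motivates the proof. The $j$-th input coordinate is proportional to $s_j\langle n_j,z\rangle$, with a scale $s_j$ and a unit vector $n_j$. Adam's normalization is nonlinear, so it responds to the cubic label term. To leading order in $1/\sigma$,
$$F_j\ \propto\ \gamma_1\langle n_j,\delta\rangle+\tau\gamma_3\,n_{j1}n_{j2}n_{j3},\qquad\gamma_1,\gamma_3>0.$$
The resulting dynamics of $\delta$ are gradient flow on
$$\frac1d\sum_js_j\big(\gamma_1\langle n_j,\delta\rangle+\tau\gamma_3\,n_{j1}n_{j2}n_{j3}\big)^2 .$$
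This is a regression with $d$ training points, one per coordinate, in which the cubic term acts as noise. Fresh data never enlarge this training set, and Adam eventually overfits it. Accordingly, the exponent in Theorem 4.1(a) is the classical one for slope estimation in functional linear regression (Hall and Horowitz, 2007), with the width in place of the sample size.

**Limitations.** We do not treat weight decay, non-vanishing step sizes, or batch sizes that grow with the width. Lemma A.1 gives $\gamma_3/\gamma_1\le3/(B+2)$, so the effect has a small constant at large batch sizes. The theorems limit what can be proved in support of (1). They do not contradict its fit over the range measured by Volkova et al.

## 5 Conclusion

Spectral truncation identifies the width term of a scaling law with an approximation error. In our example this is correct for SGD and Muon, while small-step Adam in a random basis loses more than half of the exponent. A theory of shared exponents that covers Adam therefore needs assumptions on the data distribution, the coordinates or the training protocol, beyond the spectrum and the target.

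## A Deferred Proofs

**Conventions.** Until Section A.5, the constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $\alpha,\beta,B,\beta_0,\beta_1,\beta_2$. We take $\sigma_0\ge1$ large in terms of these constants, and then take $d$ large. The symbol $\ell$ denotes a power of $\log d$ times a constant that may also depend on $\tau$ and $\sigma$. It may change from line to line.

We write $\operatorname{av}_j=\frac1d\sum_{j\le d}$, $v_{1:3}=(v_1,v_2,v_3)$ and $h(v)=v_1v_2v_3$. The vector $v_J$ is $v$ with the coordinates outside $J$ set to zero. Put $R_0=1+(\sum_ii^{-\alpha-\beta})^{1/2}$, which exceeds the initial value of $\|\delta\|$.

We use three standard results.

- **Price (1958).** Let $g$ be a centered Gaussian vector and let $\psi$ be smooth with polynomially bounded derivatives. The derivative of $\mathbb E\psi(g)$ with respect to $\operatorname{Cov}(g_a,g_b)$, for $a\ne b$, is $\mathbb E\,\partial_a\partial_b\psi(g)$.
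- **Carbery and Wright (2001).** A nonzero polynomial $P$ of degree at most four in standard Gaussians satisfies $\mathbb P(|P|\le u\sqrt{\mathbb EP^2})\le Cu^{1/4}$.
- **Poincaré inequality on $SO(d)$** (Meckes, 2019, Chapter 5). For Haar $U$ and $\Psi$ in the Sobolev space $H^1$, $\operatorname{Var}\Psi(U)\le\frac Cd\,\mathbb E\|\nabla\Psi\|_{\rm HS}^2$.

### A.1 The Mean Update

Consider a centered Gaussian vector $(X,R,Z)$ with $X,R\sim N(0,1)$ and $Z\sim N(0,I_3)$. Its law is determined by
$$\rho=\mathbb EXR,\qquad\nu=\mathbb EXZ,\qquad\pi=\mathbb ERZ .$$
These parameters range over a compact convex set $\mathcal K$. Take independent copies indexed by a lag $k\ge0$ and by $b\le B$. For $\epsilon\in[0,1]$ define
$$G_k=\sum_bX_{kb}\big(R_{kb}-\epsilon h(Z_{kb})\big),\qquad|G|_*^2=(1-\beta_2)\sum_k\beta_2^kG_k^2,\qquad\Phi(G)=\frac{\sum_k\mu_kG_k}{|G|_*},$$
where $\mu_k=(1-\beta_1)\beta_1^k$. Since $\beta_1^2<\beta_2$, the numerator is a bounded linear functional for $|\cdot|_*$, so $|\Phi|\le C$. Let $\phi(\rho,\nu,\pi,\epsilon)=\mathbb E\Phi(G)$.

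**Lemma A.1.**

1. *The function $\phi$ has bounded derivatives of every order on $\mathcal K\times[0,1]$. Hence $\phi=\phi_0(\rho)+\epsilon\,\chi(\rho,\nu,\pi,\epsilon)$ with $\phi_0$ and $\chi$ smooth.*
2. *We have $\phi_0(0)=0$. There is $\rho_0>0$ such that, for $|\rho|\le1$ and $|\rho'|\le\rho_0$, $\phi_0(\rho)-\phi_0(\rho')=\kappa(\rho-\rho')$ with $\kappa\in[c,C]$. In particular $\gamma_1:=\phi_0'(0)>0$.*
3. *We have $\chi(0,\nu,0,0)=\gamma_3h(\nu)$, where $0<\gamma_3\le3\gamma_1/(B+2)$.*
4. *For the sign rule $\Phi(G)=\operatorname{sign}\sum_k\beta_0^kG_k$, part 1 holds where $(\sqrt2\rho,\nu,\sqrt2\pi)\in\mathcal K$, and part 2 holds for $|\rho|,|\rho'|\le\rho_0$.*

*Proof.* **1.** The moment $\mathbb EG_k^2$ is positive and continuous in the parameters, so it is at least $c$. Applying Carbery–Wright to the first $n$ lags gives $\mathbb P(|G|_*\le u)\le C_nu^{n/4}$ for every $n$. Thus every negative moment of $|G|_*$ is bounded uniformly in the parameters.

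Let $\Phi_n$ keep only the first $n$ lags and have $1/n$ added under the square root. Its mixed derivative in $G_{k_1},\dots,G_{k_p}$ is at most $C_p|G|_*^{-p}\prod_i\beta_2^{k_i/2}$, with the truncated norm. By Price's formula, a derivative of order $p$ of $\mathbb E\Phi_n$ is a sum over $p$-tuples of samples. By Hölder's inequality, for large $n$ each term is at most $C_p\prod\beta_2^{k/2}$, where the product runs over the distinct samples of the tuple and $k$ is their lag. The sum is therefore bounded uniformly in $n$. Since $\mathbb E\Phi_n\to\phi$, the Arzelà–Ascoli theorem gives smoothness. At $\epsilon=0$, the law of $G$ depends only on $\rho$.

**2.** Let $\epsilon=0$ and $Q=\sum_bX_{kb}^2$. Given $Q$, we have $G_k\sim N(\rho Q,(1-\rho^2)Q)$. The ratio of its densities at $g$ and $-g$ is $e^{2\rho g/(1-\rho^2)}$, whatever $Q$ is. Conditioning on all the $|G_k|$ gives, for $0\le\rho<1$,
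$$\phi_0(\rho)=\sum_k\mu_k\,\mathbb E\Big[\frac{|G_k|}{|G|_*}\tanh\frac{\rho|G_k|}{1-\rho^2}\Big]\ge\rho\,\mu_0\,\mathbb E\frac{|G_0|\tanh|G_0|}{|G|_*}\ge c\rho .$$
The last step uses continuity and positivity of the expectation for $\rho\in[0,1]$. Since $\phi_0$ is odd, this proves the claim for $\rho'=0$. The divided difference is Lipschitz in $\rho'$ by part 1, which gives the general case.

**3.** At $\rho=\pi=\epsilon=0$, the variable $R$ is independent of $(X,Z)$, and $\mathbb E[h(Z)\mid X]=h(\nu)(X^3-3X)$. Differentiating in $\epsilon$ and integrating by parts in $R$ gives the stated form, with
$$\gamma_3=-\sum_{k,b}\mathbb E\big[\Phi\,R_{kb}(X_{kb}^3-3X_{kb})\big].$$
Similarly, Price's formula gives $\gamma_1=\sum_k\mathbb E[\Phi\,G_k]$.

Fix $k$ and write $G_k=\sqrt Q\,W$, where $W$ is standard Gaussian and independent of the $X_{kb}$. We have
$$\mathbb E[R_{kb}\mid X_{k\cdot},G_k]=\frac{X_{kb}G_k}{Q},\qquad\mathbb E\Big[\sum_bX_{kb}^4\,\Big|\,Q\Big]=\frac{3Q^2}{B+2}.$$
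The other lags are symmetric, so $\mathbb E[\Phi\mid G_k]=\mu_kG_k\psi_k(G_k^2)$, where $\psi_k(G_k^2)=\mathbb E[|G|_*^{-1}\mid G_k]$. Put $H_k(q)=\mathbb E[W^2\psi_k(qW^2)]$. Differentiating $|G|_*^{-1}$ shows that $0<-2qH_k'(q)\le H_k(q)$ for $q>0$.

Size-biasing turns $Q\sim\chi_B^2$ into $Q'\sim\chi^2_{B+2}$. Therefore
$$\gamma_1=B\sum_k\mu_k\mathbb EH_k(Q'),\qquad\gamma_3=-\frac{3B}{B+2}\sum_k\mu_k\operatorname{Cov}(Q',H_k(Q')).$$
Integration by parts gives $\operatorname{Cov}(Q',H_k(Q'))=2\mathbb E[Q'H_k'(Q')]$, and both bounds follow.

**4.** Write $R=(R'+R'')/\sqrt2$ with $R''$ an independent standard Gaussian. Integrating out $R''$ replaces $\Phi$ by
$$\operatorname{erf}\Bigg(\frac{\sum_{k,b}\beta_0^kX_{kb}\big(R'_{kb}/\sqrt2-\epsilon h(Z_{kb})\big)}{(\sum_{k,b}\beta_0^{2k}X_{kb}^2)^{1/2}}\Bigg).$$
The denominator has all negative moments, and differentiating in a sample of lag $k$ produces a factor $\beta_0^k$. So the proof of part 1 applies. Conditioning on all $X_{kb}$ gives
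$$\phi_0'(0)=\sqrt{2/\pi}\;\mathbb E\frac{\sum\beta_0^kX_{kb}^2}{(\sum\beta_0^{2k}X_{kb}^2)^{1/2}}>0.\qquad\square$$

**The flow.** For a unit vector $n\in\mathbb R^d$, $0<\iota\le1/\sigma$ and $\iota\|\delta\|\le1$, put
$$f(n,\delta,\iota)=\iota^{-1}\phi\big(\iota\langle n,\delta\rangle,\ n_{1:3},\ \iota\delta_{1:3},\ \iota\tau\big).$$
By Lemma A.1, if $\|\delta'\|\le R_0$ then
$$f(n,\delta,\iota)-f(n,\delta',\iota)=\kappa\langle n,\delta-\delta'\rangle+O(\sigma^{-1})\|(\delta-\delta')_{1:3}\|,\qquad\kappa\in[c,C].\tag{4}$$
For the sign rule, (4) holds if also $\|\delta\|\le R_0$.

Let $\mathcal G$ be the group of diagonal sign matrices $S$ with $S_{11}S_{22}S_{33}=1$. These preserve $h$, and $\Phi$ is odd. Hence
$$f(Sn,S\delta,\iota)=f(n,\delta,\iota)=-f(-n,\delta,\iota),\qquad S\in\mathcal G.\tag{5}$$

For $y\ne0$, set $s(y)=\|\Lambda^{1/2}y\|$ and $n(y)=\Lambda^{1/2}y/s(y)$. Let $y_j$ be $\sqrt d$ times the $j$-th row of $U$, with corresponding $s_j$ and $n_j$. The $j$-th input coordinate is $s_j\langle n_j,z\rangle/\sqrt d$. The residual is a Gaussian of variance $\iota(\delta)^{-2}$ minus $\tau h(z)$. Since $\Phi$ is scale invariant, $F_j=\iota f(n_j,\delta,\iota)$ at $\iota=\iota(\delta)$. In the clock (2), the flow is
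$$\dot\delta=-\Lambda^{1/2}g(\delta,\iota(\delta)),\qquad g(\delta,\iota)=\operatorname{av}_j\,y_jf(n_j,\delta,\iota).\tag{6}$$
For any scalars $a_j$, orthogonality of $U$ and the definitions give
$$\|\operatorname{av}_ja_jy_j\|^2=\operatorname{av}_ja_j^2,\qquad\langle\Lambda^{1/2}v,\operatorname{av}_ja_jy_j\rangle=\operatorname{av}_js_j\langle n_j,v\rangle a_j .\tag{7}$$
They also give $\operatorname{av}_js_j\langle n_j,v\rangle y_j=\Lambda^{1/2}v$ and $\operatorname{av}_js_j^2=\operatorname{tr}\Lambda\le C$.

### A.2 The Averaged Flow

Let $y$ be uniform on the sphere of radius $\sqrt d$, which is the law of each $y_j$. Every fixed moment of $s=s(y)$, positive or negative, is bounded for large $d$. For negative moments, use $s^2\ge\lambda_k\sum_{i\le k}y_i^2$ with a large fixed $k$. Thus $\mathbb E[y_i^2/s]\asymp1$. By sign symmetry,
$$\mathbb E\big[s\langle n,v\rangle^2\big]\asymp\|\Lambda^{1/2}v\|^2 .\tag{8}$$

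Put $\bar g(\delta,\iota)=\mathbb E[yf(n(y),\delta,\iota)]$. Let $\bar\delta(t)$ solve (6) with $\bar g$ in place of $g$, from the same initial point $\bar\delta_i(0)=i^{-(\alpha+\beta)/2}$. This path is deterministic.

**Lemma A.2.** *For both Adam and the sign rule, $\bar g(0,\iota)=0$, the norm $\|\bar\delta(t)\|$ decreases to zero, and $\bar\delta_i(t)>0$ for $i>3$. Moreover,*
$$\int_0^\infty\|\Lambda^{1/2}\bar\delta\|^2dt\le C,\qquad\|\bar\delta(t)\|^2\asymp(1+t)^{-\omega}\quad\text{for }t\le(d/4)^\alpha.$$

*Proof.* Call $\{1,2,3\},\{4\},\dots,\{d\}$ the blocks. If $\delta$ vanishes on a block $J$, then by (5) the vector $\bar g(\delta,\iota)_J$ is fixed by every element of $\mathcal G$ that acts only on $J$. It is therefore zero.

Apply this to $\delta'=\bar\delta-\bar\delta_J$. While $\|\bar\delta\|\le R_0$, (4) and (8) give
$$-\frac d{dt}\frac{\|\bar\delta_J\|^2}2=\mathbb E\big[s\langle n,\bar\delta_J\rangle\big(f(n,\bar\delta,\iota)-f(n,\delta',\iota)\big)\big]\asymp\|\Lambda^{1/2}\bar\delta_J\|^2 .$$
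The error term of (4) occurs only for the first block, where it is absorbed for large $\sigma_0$.

So the norm decreases, and summing over blocks gives the integral bound. Also, for $i\in J$, the ratio $\|\bar\delta_J(t)\|^2/\|\bar\delta_J(0)\|^2$ lies between $e^{-C\lambda_it}$ and $e^{-c\lambda_it}$. In particular no block vanishes, so coordinates $i>3$ keep their sign. Summing these bounds with weights $i^{-\alpha-\beta}$ gives the rate. $\square$

### A.3 Properties of a Random Basis

In this section and the next, $f$ refers to Adam. Define
$$|v|_U^2=\operatorname{av}_js_j\langle n_j,v\rangle^2,\qquad\zeta(\iota)=-g(0,\iota)=-\tau\operatorname{av}_jy_j\,\chi(0,(n_j)_{1:3},0,\iota\tau).$$
The last formula extends $\zeta$ to $\iota=0$. The vector $\zeta$ is the force that Adam exerts at the minimizer. With $\bar\iota=\iota(\bar\delta)$, put
$$\Gamma(t)=g(\bar\delta,\bar\iota)-g(0,\bar\iota)-\bar g(\bar\delta,\bar\iota),\qquad V_i=\sup_{0\le\iota\le1/\sigma}\zeta_i(\iota)^2+\int_0^\infty\Gamma_i(t)^2dt .$$
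Both $\zeta$ and $\Gamma$ have mean zero over $U$.

**Lemma A.3.** *With high probability:*

1. *$1/\ell\le s_j\le\ell$ for all $j$, and hence $\|\Lambda^{1/2}v\|\le\ell|v|_U$ for all $v$.*
2. *$\|v_{1:3}\|\le C|v|_U$ for all $v$. Also $\operatorname{av}_jh(n_j)^2\ge c$ and $\operatorname{av}_js_jh(n_j)^2\ge c$.*
3. *$\sum_iV_i/i\le\ell/d$ and $\int_0^\infty|\bar\delta|_U^2\,dt\le\log\log d$.*

*Proof.* **1.** Let $k=\lceil\log^2d\rceil$. Tail bounds on the sphere and a union bound give $y_{ji}^2\le C\log d$ and $\sum_{i\le k}y_{ji}^2\ge k/4$ for all rows. These bound $s_j$ above and below.

**2.** The Poincaré inequality implies
$$\operatorname{Var}\big(\operatorname{av}_j\psi(y_j)\big)\le\frac Cd\,\mathbb E\|\nabla\psi(y)\|^2 .\tag{9}$$
The Jacobian of $n(y)$ is $(I-nn^\top)\Lambda^{1/2}/s$, which has norm at most $1/s$. So the averages of $h(n)^2$, $sh(n)^2$ and $sy_i^2$ for $i\le3$ have variance $O(1/d)$. Their means are of order one by the moment bounds and Cauchy–Schwarz. Finally, for $i\le3$,
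$$\sqrt{\lambda_i}|v_i|=|\operatorname{av}_js_j\langle n_j,v\rangle y_{ji}|\le|v|_U(\operatorname{av}_js_jy_{ji}^2)^{1/2}.$$

**3.** By (9), both $\zeta_i(\iota)$ and $\zeta_i'(\iota)$ have second moment at most $C/d$. The same holds for the supremum, because
$$\sup_\iota\zeta_i^2\le2\zeta_i(0)^2+2\int_0^{1/\sigma}(\zeta_i')^2\,d\iota.\tag{10}$$
For $\Gamma$, let $q=\langle n,\bar\delta\rangle$ and
$$f^\circ=f(n,\bar\delta,\iota)-f(n,0,\iota)=\int_0^1\big(q\,\partial_\rho\phi+\bar\delta_{1:3}\cdot\nabla_\pi\phi\big)(u\iota q,n_{1:3},u\iota\bar\delta_{1:3},\iota\tau)\,du .\tag{11}$$
Put $P=|q|+\|\Lambda^{1/2}\bar\delta\|$. The Jacobian formula gives $\|\nabla_yq\|\le P/s$. Hence $|f^\circ|\le CP$ and $\|\nabla_yf^\circ\|\le CP/s$. Since $q=\langle y,\Lambda^{1/2}\bar\delta\rangle/s$, we also have $\mathbb EP^4\le C\|\Lambda^{1/2}\bar\delta\|^4$.

Applying (9) to $y_if^\circ$ gives $\mathbb E\Gamma_i(t)^2\le C\|\Lambda^{1/2}\bar\delta(t)\|^2/d$. By Lemma A.2, $\mathbb EV_i\le C/d$. By (8), $\mathbb E\int|\bar\delta|_U^2\,dt\le C$. Markov's inequality gives both claims. $\square$

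The lower bound requires $\zeta$ to be large on every high dyadic part of the spectrum. Set $m_0=\lceil d^{1/(4\alpha+2\beta)}\rceil$.

**Lemma A.4.** *With high probability, for every power of two $M\in[m_0,d/2]$ there is a unit vector $v$, with nonnegative entries and support in $I=(M,2M]$, such that*
$$\langle v,\zeta(\iota)\rangle\ge c\tau\sqrt{M/d}\qquad\text{for all }\iota\in[0,1/\sigma].$$

*Proof.* Let $\tilde y$ keep the first $m_0$ coordinates of $y$, and put $\tilde s=s(\tilde y)$ and $\tilde n=n(\tilde y)$. Define $\tilde\zeta$ as $\zeta$, with $\tilde n_j$ in place of $n_j$ and the factor $y_j$ unchanged. It has mean zero by (5).

*Truncation changes little.* Let $r=\|\Lambda^{1/2}(y-\tilde y)\|$, so $(\mathbb Er^4)^{1/2}\le Cm_0^{1-\alpha}$. We have $\|n-\tilde n\|\le2r/\tilde s$, and the two Jacobians differ by at most $Cr/\tilde s^2+m_0^{-\alpha/2}/\tilde s$. The negative moments of $\tilde s$ are bounded as for $s$. The set $\{\tilde s=0\}$ has codimension $m_0$, so it does not affect membership in $H^1$.

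Applying (9) and (10) to the difference gives
$$\mathbb E\sup_\iota(\zeta_i-\tilde\zeta_i)^2\le Cm_0^{1-\alpha}/d .$$
Sum with weights $1/i$ and use Markov's inequality. With high probability, for all $M\ge1$,
$$\sup_\iota\sum_{i\le2M}(\zeta_i-\tilde\zeta_i)^2\le\ell\,m_0^{1-\alpha}M/d=o(M/d).\tag{12}$$

*The truncated force is evenly spread.* Since $|h(\tilde n)|\ge|h(n)|$, Lemma A.3 gives
$$\|\tilde\zeta(0)\|^2=\tau^2\gamma_3^2\operatorname{av}_jh(\tilde n_j)^2\ge c\tau^2 .$$
The first $m_0$ coordinates contribute at most $\ell m_0/d=o(1)$, by (12) and Lemma A.3(3). By (7), we also have $\|\tilde\zeta(\iota)-\tilde\zeta(\iota')\|\le C\tau|\iota-\iota'|$.

Each $\tilde\zeta(\iota)$ equals $U^\top$ times a vector determined by the first $m_0$ columns of $U$. Condition on these columns. Then the last $d-m_0$ coordinates of $\tilde\zeta(0)$ are uniform on a sphere, and so are those of each $\tilde\zeta(\iota)-\tilde\zeta(0)$. A uniform unit vector $a$ in these coordinates satisfies
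$$\|a_I\|^2\le2M/d,\qquad\|(a_I)_+\|^2\ge M/(4d)$$
with probability at least $1-Ce^{-cM}$. This follows by writing $a$ as a normalized Gaussian vector and applying Bernstein's inequality.

Take a union bound over $M$ and over a grid of values of $\iota$ with spacing $1/d$. Let $v$ be the normalized positive part of $\tilde\zeta(0)_I$. Together with (12), we get, for all $\iota$,
$$\langle v,\zeta(\iota)\rangle\ge\big(c\tau-C\tau/\sigma-o(1)\big)\sqrt{M/d}.\qquad\square$$

### A.4 Proof of Theorem 4.2

We work on the events of Lemmas A.3 and A.4. The rest of this section is deterministic.

**Distance to the averaged flow.** Let $e=\delta-\bar\delta$ and $\iota=\iota(\delta)$. Then $e(0)=0$ and
$$\dot e=\Lambda^{1/2}\big(\zeta(\iota)-\Gamma-P_1-P_2\big),\tag{13}$$
where
$$P_1=g(\delta,\iota)-g(\bar\delta,\iota),\qquad P_2=\big(g(\bar\delta,\iota)-g(0,\iota)\big)-\big(g(\bar\delta,\bar\iota)-g(0,\bar\iota)\big).$$
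By (4), (7) and Lemma A.3,
$$\langle\Lambda^{1/2}e,P_1\rangle\ge c|e|_U^2,\qquad\|P_1\|\le\ell|e|_U .$$
By (11), $|\partial_\iota f^\circ|\le C(|q|+\|\bar\delta_{1:3}\|)$. Also $|\iota-\bar\iota|\le\|e\|$. Hence
$$|\langle\Lambda^{1/2}e,P_2\rangle|\le C|e|_U|\bar\delta|_U\|e\|,\qquad\|P_2\|\le\ell|\bar\delta|_U\|e\| .$$

Fix a horizon $t\ge1$. Put $m=t^{1/\alpha}$ and $\Xi=\zeta(\iota)-\Gamma$. Splitting at index $m$ gives
$$\langle\Lambda^{1/2}e,\Xi\rangle\le\ell|e|_U\Big(\sum_{i\le m}\Xi_i^2\Big)^{1/2}+\|e\|\Big(\sum_{i>m}\lambda_i\Xi_i^2\Big)^{1/2}.$$
We have $1\le m/i$ for $i\le m$ and $t\lambda_i\le m/i$ for $i>m$. So Young's inequality gives, at times $u\le t$,
$$\frac d{du}\|e\|^2+c|e|_U^2\le\Big(C|\bar\delta|_U^2+\frac1t\Big)\|e\|^2+\ell\,m\sum_i\frac{\Xi_i^2}i .$$
Now $\int_0^t\Xi_i^2\,du\le2tV_i$. Grönwall's inequality and Lemma A.3(3) yield
$$\sup_{u\le t}\|e(u)\|^2+\int_0^t|e|_U^2\,du\le\ell\,\frac{mt}d .\tag{14}$$

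**Phase 1: Initial descent ($t\le m_0^\alpha$).** For $t\ge1$ we have $m^{2\alpha+\beta}\le C\sqrt d$, so $\ell mt/d=o(t^{-\omega})$. Lemma A.2 and (14) give $\|\delta(t)\|^2\asymp(1+t)^{-\omega}$. For $t<1$, use (14) with horizon one.

**Phase 2: Turning and growth.** Let $m\ge m_0$, and take $M$ and $v$ from Lemma A.4. By (14) and Cauchy–Schwarz,
$$\int_0^t(\|P_1\|+\|P_2\|)\,du\le\ell t\sqrt{m/d}.$$
By Lemma A.3(3), $\int_0^t|\langle v,\Gamma\rangle|\,du\le\ell\sqrt{tM/d}$. Integrating (13) therefore gives, for one fixed factor $\ell_1\ge1$ of the same kind as $\ell$,
$$\langle v,\Lambda^{-1/2}e(t)\rangle\ge t\sqrt{M/d}\,\Big(c\tau-\ell_1\sqrt{m/M}-\ell_1t^{-1/2}\Big).$$
Set $K=1+(4\ell_1/(c\tau))^2$. If $m\le d/(4K)$, we can choose $M\in[Km,2Km]$, and the bracket is then at least $c\tau/2$.

Both $v$ and $\bar\delta$ are nonnegative on $I$, so $\langle v,\Lambda^{-1/2}\bar\delta\rangle\ge0$. Thus
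$$\|\delta(t)\|\ge(2M)^{-\alpha/2}\langle v,\Lambda^{-1/2}\delta(t)\rangle\ge\ell^{-1}\sqrt{mt/d}.$$
With (14), this also gives $\|\bar\delta\|\le\|\delta\|+\|e\|\le\ell\|\delta\|$. These two lower bounds, together with (14) and Lemma A.2, show that
$$\|\delta(t)\|^2=\widetilde\Theta(t^{-\omega}+mt/d).$$

**Phase 3: Saturation ($m\ge d/(4K)$).** The vectors $n_j$ form a basis. Define $\delta^\dagger$ by
$$q_j^\dagger:=\langle n_j,\delta^\dagger\rangle=-\tau\gamma_3h(n_j)/\gamma_1,\qquad j\le d.$$
Then $|q_j^\dagger|\le C\tau$, $|\delta^\dagger|_U\asymp\tau$ and $\|\Lambda^{1/2}\delta^\dagger\|\le C$. Moreover $\zeta(0)=\gamma_1\operatorname{av}_jq_j^\dagger y_j$. For the inner product of $|\cdot|_U$, this means
$$\gamma_1\langle v,\delta^\dagger\rangle_U=\langle\Lambda^{1/2}v,\zeta(0)\rangle\qquad\text{for all }v.\tag{15}$$
Take $v=\delta^\dagger$ and split the right side at an index $k$. This gives
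$$c\tau^2\le\ell\sqrt{k/d}+Ck^{-\alpha/2}\|\delta^\dagger\| .$$
Choose $k$ to be $d$ divided by a large power of $\log d$. Together with $\|\Lambda^{1/2}\delta^\dagger\|\le C$, we obtain
$$d^{\alpha/2}/\ell\le\|\delta^\dagger\|\le Cd^{\alpha/2}.\tag{16}$$

Let $r_0=d^{\alpha/2-1/5}$ and $p=\delta-\delta^\dagger$. We claim that at every point $\delta\in\mathbb R^d$ the flow satisfies
$$\frac d{dt}\|p\|\le-\frac{\|p\|}{\ell d^\alpha}\qquad\text{whenever }\|p\|\ge r_0 .\tag{17}$$
To prove this, write $q_j=\langle n_j,\delta\rangle$. Smoothness of $\phi_0$ and $\chi$ gives
$$f(n_j,\delta,\iota)=\frac{\phi_0(\iota q_j)-\phi_0(\iota q_j^\dagger)}\iota+O(\iota\tau)\big(|q_j|+\|\delta_{1:3}\|+\tau\big).$$
We have $|q_j|\le|\langle n_j,p\rangle|+C\tau$ and $\|\delta_{1:3}\|\le C(|p|_U+\tau)$. By Lemma A.1(2) and (7),
$$\frac d{dt}\frac{\|p\|^2}2\le-c|p|_U^2+C\iota\tau^2|p|_U .$$
The second term is at most half the magnitude of the first, in each of two cases.

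- If $\|\delta\|\le d^{1/4}$, then (15) and $\|\Lambda^{1/2}\zeta(0)\|\le\ell d^{-1/2}$ give $|p|_U^2\ge c\tau^2-\ell d^{-1/4}$. This suffices because $\iota\le1/\sigma_0$.
- If $\|\delta\|>d^{1/4}$, then $\iota\le d^{-1/4}$, while $|p|_U\ge d^{-\alpha/2}\|p\|/\ell\ge d^{-1/5}/\ell$.

Using $|p|_U^2\ge\|p\|^2/(\ell d^\alpha)$ now proves (17). Consequently,
$$\|\delta(t)-\delta^\dagger\|\le\max\big\{r_0,\ (\|\delta^\dagger\|+R_0)e^{-t/(\ell d^\alpha)}\big\}.$$
In Phase 3 we have $t\ge d^\alpha/\ell$, so $\|\delta^\dagger\|/\ell\le\|\delta(t)\|\le3\|\delta^\dagger\|$. By (16), $\|\delta(t)\|^2=\widetilde\Theta(d^\alpha)$.

In all three phases, $\mathcal A_d$ is at most a constant times the expression in (3). This proves the theorem. The trajectory is bounded, so the time change (2) is a bijection of $[0,\infty)$. $\square$

### A.5 From the Flow to the Iterates

Now fix $d$ and $U$. Constants may depend on these and on $\tau,\sigma$, but not on the schedule or the step. The symbol $o(1)$ refers to $\eta\to0$, uniformly over steps and over schedules bounded by $\eta$. Put $T_k=\sum_{l<k}\eta_l$.

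Part 1 of the next lemma is a version of the ODE approximation of Dereich, Jentzen and Kassing (2025). We include a proof because we need $\varepsilon=0$ and arbitrary schedules.

**Lemma A.5.**

1. *For Adam and Muon, and each fixed $T$, the difference between $\mathbb EL(\theta_k)$ and the loss of the corresponding flow at time $T_k$ is $o(1)$, uniformly over $T_k\le T$.*
2. *For Adam, if (17) holds, there is $T_1$ such that $\mathbb E\|\delta_k-\delta^\dagger\|^2\le(r_0+2)^2$ whenever $\eta$ is small enough and $T_k\ge T_1$. Here $\delta_k$ is the value of $\delta$ at step $k$.*

*Proof.* The directions $D_k$ are bounded. Let $n=\lceil\eta^{-1/2}\rceil$. For $k\ge n$, define $\hat D_k$ by the stationary update rule with all gradients evaluated at $w_{k-n}$. Use the actual batches at lags $0,\dots,n$, and fresh independent batches at larger lags. Given the batches before step $k-n$, the mean of $\hat D_k$ is $F(w_{k-n})$.

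We first treat Adam. Let $W>0$ be any function with $\log W$ 1-Lipschitz. We claim that
$$\mathbb E\big[W(w_k)\|D_k-\hat D_k\|\big]\le o(1)\,\mathbb EW(w_k).\tag{18}$$
Multiply both gradient histories by the value of $\iota$ at $w_{k-n}$. In a given coordinate, call the results $G$ and $\hat G$. Gradients are affine in $w$, and each step moves $w$ by at most $C\eta$. Hence
$$|G_l-\hat G_l|\le Cn\eta\,Q_l\quad(l\le n),\qquad|G_l-\hat G_l|\le C(lQ_l+Q_l')\quad(l>n).$$
Here $Q_l$ and $Q_l'$ are a fixed nonnegative polynomial in the Gaussian variables of the actual and the fresh batch at lag $l$, with $Q_l=0$ for $l>k$.

We have $|\Phi(G)-\Phi(\hat G)|\le C|G-\hat G|_*/|\hat G|_*$, and the bias correction is $1+o(1)$. By the proof of Lemma A.1, $|\hat G|_*^{-1}$ has bounded moments given the batches before step $k-n$. Also, $Q_l$ is independent of $w_{k-l}$, and $W(w_k)/W(w_{k-l})$ lies between $e^{-C\eta l}$ and $e^{C\eta l}$. So the left side of (18) is at most
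$$C\Big(o(1)+n\eta+\sum_{l>n}l\,\beta_2^{l/2}e^{2C\eta l}\Big)\mathbb EW(w_k),$$
which proves the claim.

For Muon, (18) follows in the same way. Normalized momenta satisfy $\big\|\,a/\|a\|-\hat a/\|\hat a\|\,\big\|\le2\|a-\hat a\|/\|\hat a\|$. We need only $W=1$ and $T_k\le T$, so convergence in probability suffices. The numerator tends to zero in $L^1$. Given the features, the first coordinate of $\hat a$ is Gaussian, and the law of its positive variance does not depend on $w$. So $1/\|\hat a\|$ is uniformly tight.

**1.** The variables $\hat D_l-F(w_{l-n})$ are bounded and centered. They are uncorrelated when their indices differ by more than $n$. Their sum with weights $\eta_l$ therefore has second moment at most $Cn\eta T=o(1)$. The first $n$ steps move $w$ by $o(1)$. By (18),
$$w_k=-\sum_{n\le l<k}\eta_lF(w_{l-n})+o(1)\quad\text{in }L^1 .$$
The field $F$ is bounded, and Lipschitz near the trajectory of the flow, by Lemma A.1. For Muon this uses identity (19) below and Lemma A.2. The discrete Grönwall inequality gives $\mathbb E\|w_k-w(T_k)\|=o(1)$. Since $\|w_k\|\le CT$, the expected losses converge as well.

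**2.** Take $W=\cosh\big((\|\delta-\delta^\dagger\|-r_0)_+\big)$. It is $C^1$ with locally Lipschitz gradient, $\|\nabla W\|\le W$, and $\|\nabla^2W\|\le CW$ almost everywhere.

Outside the ball of radius $r_0$ around $\delta^\dagger$, we have $\iota\|\delta-\delta^\dagger\|\ge c$. So (2) and (17) imply $\langle\nabla W,F\rangle\ge c(W-1)$ everywhere.

Expand $W(w_{k+1})$ around $w_k$. Replace $D_k$ by $\hat D_k$, and $\nabla W(w_k)$ by $\nabla W(w_{k-n})$. By (18), the total expected error is $o(1)\eta_k\mathbb EW(w_k)$. For small $\eta$ and $k\ge n$, we obtain
$$\mathbb EW(w_{k+1})\le\big(1-\tfrac c2\eta_k\big)\mathbb EW(w_k)+c\eta_k .$$
Hence $\mathbb EW(w_k)\le2+Ce^{-cT_k/2}$, which is at most $3$ once $T_k\ge T_1$. The inequality $\cosh u\ge1+u^2/2$ completes the proof. $\square$

### A.6 Proof of Theorem 4.1

**Parts (a) and (b).** By (16), $r_0$ is negligible compared with $\|\delta^\dagger\|$. So Lemma A.5(2) and (16) give (b). In particular, runs with $T_k\ge T_1$ are worse than the initial point. Lemma A.5(1) covers every bounded range of $T_k$, so $\mathcal W_{\rm Adam}(d)$ is the infimum of the excess loss along the flow.

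For $1\le m=t^{1/\alpha}\le d$, the expression in (3) has order
$$m^{-(\alpha+\beta-1)}+\frac{m^{\alpha+1}}d .$$
Up to constants, this is smallest at $m=d^{1/(2\alpha+\beta)}$. Times outside this range give larger values. This proves (a).

**Part (c).** Every optimizer has $\mathcal W_o(d)\ge\mathcal A_d$. For SGD, equality is the classical convergence of small-step SGD on a strongly convex least-squares problem. In the other cases, by Lemma A.5(1), it suffices to show that the flow converges to $\delta=0$.

*Muon.* It is orthogonally equivariant, so we may take $U=I$. For $y$ uniform on the sphere,
$$\frac a{\|a\|}=\frac{\mathbb E[y\operatorname{sign}\langle y,a\rangle]}{\mathbb E|y_1|}.\tag{19}$$
Hence Muon's mean direction is $\iota\,\bar g(\delta,\iota)/\mathbb E|y_1|$, with $\bar g$ taken for the sign rule. Its flow is a time change of the averaged flow, which converges by Lemma A.2.

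*Adam with $U=I$.* Here $n_j$ is the $j$-th coordinate vector. If $\delta'$ vanishes on the block containing $j$, some $S\in\mathcal G$ fixes $\delta'$ and negates $n_j$. Then $f(n_j,\delta',\iota)=0$ by (5). By (4),
$$\sum_j\sqrt{\lambda_j}\,\delta_jf(n_j,\delta,\iota)\ge c\sum_j\sqrt{\lambda_j}\,\delta_j^2\qquad\text{for }\|\delta\|\le R_0 .$$
The error term involves only $j\le3$, so the required $\sigma_0$ does not depend on $d$. Thus $\|\delta\|$ decreases to zero.

*Adam with $\tau=0$.* Here $f=\iota^{-1}\phi_0(\iota\langle n,\delta\rangle)$. Lemma A.1(2) and (7) give $\frac d{dt}\|\delta\|^2\le-c|\delta|_U^2$. Since $|\cdot|_U$ is a norm, $\delta\to0$. $\square$
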